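\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\title{Model-free Prediction by Least Squares:\\ Repeating Mini-batches Recovers the Conditional Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep Limit Model-free method of Wu and Politis fits a network $H(X,Z)$ to a response $Y$ by least squares, where $Z$ is simulated noise, and uses the law of $H(x,Z)$ to estimate the conditional law of $Y$. Since $Z$ is independent of the data, the minimizer of this loss ignores $Z$ in the limit, and the coverage of its quantile prediction intervals tends to zero. We prove that the same loss, on the same simulated sample, nevertheless yields the whole conditional distribution if stochastic gradient descent takes many consecutive steps on each mini-batch. For networks that are increasing in one quickly trained projection of $Z$, the gradients on a repeated batch add up to a function of $(X,Y)$ minus a function of $(X,Z)$. On average, simulated noise then gives the same update as the unobserved noise that generated $Y$. We obtain an oracle inequality in the conditional 2-Wasserstein distance for the output of the algorithm. It holds from any initialization and for any distribution with $\E Y^2<\infty$. For an explicit ReLU network in which the projection and the output layer are trained, polynomially many gradient steps attain the minimax rate $n^{-2\beta/(2\beta+d)}$ up to a factor $\log^2 n$, and give prediction intervals with asymptotically correct conditional coverage.
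\end{abstract}

\section{Introduction}\label{Sec:Intro}
Regression describes how a response $Y\in\R$ depends on covariates $X\in\mathcal X\subseteq\R^d$. Suppose we know only that
\begin{equation}\label{Eq:setup}
\{(X_i,Y_i)\}_{i=1}^n\overset{i.i.d.}{\sim}F,
\end{equation}
and wish to predict a future response $Y_f$ at $X_f=x$. The best point prediction in $L_2$ is $\mu(x)=\E(Y|X=x)$, and least squares estimates it. A Prediction Interval (PI) calls for the conditional distribution $F_{Y|x}$. In an additive model $Y=\mu(X)+\varepsilon$, this distribution can be recovered from residuals. Under (\ref{Eq:setup}) alone its spread and shape may both change with $x$.

The Model-free prediction principle of \citet{politis2015} handles this by a transformation. One looks for a function $H_0$ and a reference variable $V$, independent of $X$ and with a known law, such that $Y=H_0(X,V)$. Future responses are then generated from new copies of $V$. In their Deep Limit Model-free (DLMF) method, \citet{wu2024} proposed to estimate the transformation by a Deep Neural Network (DNN) trained on
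\begin{equation}\label{Eq:loss}
\mathcal R_n(H)=\frac1n\sum_{i=1}^n\{Y_i-H(X_i,Z_i)\}^2 .
\end{equation}
The proposal is attractive because it needs neither a discriminator nor a likelihood, and it performs well in their experiments.

Their error bound, however, is derived for reference variables that satisfy $Y_i=H_0(X_i,Z_i)$. Such variables are not observed, and the method simulates the $Z_i$ independently of the data. Wu and Politis argue informally that this substitution leaves the limit unchanged. It does not: the minimizer of (\ref{Eq:loss}) then converges to $\mu(X)$. The same loss underlies the Stochastic Lifting method of \citet{berman2026}. These authors note that their fitted map does not converge to the conditional law in the usual large-sample limit, and they avoid the collapse by letting the dimension of $Z$ grow with $n$ so that the network interpolates.

The established remedies replace the loss. They include adversarial criteria \citep{zhou2023,liu2021}, the energy score \citep{shen2023}, the check loss at random levels \citep{shen2022}, and matching generated points to data points \citep{li2018}. Recent error bounds for minimizers, or approximate minimizers, of distributional criteria are given by \citet{chai2026} and \citet{chen2026}. These results leave open the question raised by DLMF: can gradient training on (\ref{Eq:loss}) itself, with noise that carries no information about the data, learn $F_{Y|x}$?

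In this paper we show that it can. We keep the loss and the simulated sample, and make three changes to the training. First, $Z$ enters through one linear unit $w^\top Z$, whose weights are trained faster than the others and are rescaled between batches. Second, the clipping of the weights keeps the network increasing in this unit. Third, each mini-batch is used for many consecutive steps. The unit then memorizes the current batch, and the other weights accumulate gradients while it does so. The accumulated gradient is an integral along the path of $w^\top Z$, and it depends only on the two ends of that path. One end is determined by $Z$ and the other by $(X,Y)$. Its expectation is therefore the same whether $Z$ is simulated or is the true latent variable. Thus the substitution made by Wu and Politis, which fails for the risk, is valid for the accumulated gradient. From this fact we derive global convergence and nearly minimax rates, with the optimization error included. To our knowledge this is the first consistency theorem for a conditional generator trained on (\ref{Eq:loss}) with independent noise.

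Several ingredients have precedents. Repeating batches is a known way to save on data loading \citep{choi2019}. That it changes what gradient descent learns was shown for meta-learning by \citet{nichol2018}, and for index models by \citet{dandi2024} and \citet{lee2024}. In the latter works repetition helps to find the regression function; here it changes the object being estimated. Fitting a latent code to each observation is the idea of \citet{han2017} and \citet{bojanowski2018}, who treat the codes by posterior sampling and as free parameters, respectively. Our convergence proof tracks the distance to a good parameter, as do \citet{zinkevich2003} and \citet{kakade2011}. Finally, \citet{nakkiran2020} observed that overfitted classifiers often behave like samplers from the conditional law. Our results establish behavior of this kind for a regression network trained by gradient steps.

Section~\ref{Sec:MF} fixes the target and explains the collapse. Section~\ref{Sec:DLMF} contains the algorithm and the main results. Prediction intervals are treated in Section~\ref{Sec:PI}, and Section~\ref{Sec:Conclu} discusses limitations. Appendix~\ref{App:A} states the known results that we use, and Appendix~\ref{App:B} contains the proofs.

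\section{Model-free prediction method}\label{Sec:MF}

\subsection{The transformation function}
We assume throughout:
\begin{itemize}
\item[A1] The data follow (\ref{Eq:setup}), with $n\ge2$ and $\E Y^2<\infty$.
\item[A2] The $Z_i\in\R^p$ are i.i.d.\ and independent of the data. Their law is $N(0,I_p)$ for some $p\ge1$, or uniform on $[-\sqrt3,\sqrt3]$, or uniform on the sphere of radius $\sqrt3$ in $\R^3$.
\end{itemize}
Under A2, $w^\top Z$ has the same law for every unit vector $w$. It is standard normal in the first case and uniform on $[-\sqrt3,\sqrt3]$ in the other two. Let $\Gamma$ and $\gamma$ be its distribution function and density. Our target is
\[
H_0(x,v)=F_{Y|x}^{-1}(\Gamma(v)).
\]
If $V\sim\Gamma$ is independent of $X$, then $(X,H_0(X,V))\sim F$. We may therefore suppose in the proofs that $Y_i=H_0(X_i,V_i)$. The $V_i$ are unobserved and independent of the $Z_i$.

Write $\|g\|^2=\E g(X,V)^2$ for a function $g$. On the line the monotone coupling is optimal. Hence, if $g$ is nondecreasing in its second argument,
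\begin{equation}\label{Eq:risk}
\cE(g):=\|g-H_0\|^2=\int W_2^2\big(\text{law of }g(x,V),\,F_{Y|x}\big)\,dP_X(x),
\end{equation}
where $W_2$ is the 2-Wasserstein distance. We use $\cE$ to measure the error.

\subsection{The collapse of the least squares minimizer}
For any square integrable $H$, A2 gives
\begin{equation}\label{Eq:pyth}
\E\{Y-H(X,Z)\}^2=\E\operatorname{Var}(Y|X)+\E\{H(X,Z)-\mu(X)\}^2 .
\end{equation}
The consequence below is folklore. We record it to make the difficulty precise.

\begin{Proposition}\label{Prop:collapse}
Assume A1--A2, $|Y|\le M$ and $\PP(Y=\mu(X))=0$. Let $\mathcal F_n$ be classes of functions bounded by $M$, with pseudo-dimension $o(n)$, such that $\inf_{H\in\mathcal F_n}\E\{H(X,Z)-\mu(X)\}^2\to0$. Let $\widehat H$ minimize (\ref{Eq:loss}) over $\mathcal F_n$. Then, for each $\alpha\in(0,1)$, the probability that $Y_f$ lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\widehat H(X_f,Z)$, taken over $Z$, tends to zero.
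\end{Proposition}

By the pseudo-dimension bound of \citet{bartlett2019}, this applies to the network classes in Theorem~3.1 of \citet{wu2024}. A consistent generator has risk tending to $2\E\operatorname{Var}(Y|X)$ in (\ref{Eq:pyth}), which is twice the minimum. So we need an algorithm that uses the gradients of (\ref{Eq:loss}) without converging to its minimizer.

\section{Deep Limit Model-free prediction with repeated batches}\label{Sec:DLMF}

\subsection{The method}
We consider networks of the form
\[
H(x,z)=g_\theta(x,w^\top z),\qquad\theta\in\Theta,\quad w\in\R^p .
\]
A scalar input $u=w^\top z$ is enough to represent $H_0$. The set $\Theta$ is compact and convex, and $\Pi$ is the Euclidean projection onto it. When $\Theta$ is a box, $\Pi$ is weight clipping. We assume that, for some $1\le m\le\Lambda$ and all $\theta\in\Theta$ and $x\in\mathcal X$:
\begin{itemize}
\item[A3] $|g_\theta(x,0)|\le m$, and $u\mapsto g_\theta(x,u)$ is continuous on $\R$ with a right derivative $g'_\theta(x,u)\in[1/m,m]$.
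\item[A4] $\Theta$ has diameter at most $\Lambda$. The gradient $\nabla g_\theta$ with respect to $\theta$ exists and has norm at most $\Lambda$. Both $\nabla g_\theta$ and $g_\theta'$ are $\Lambda$-Lipschitz in $\theta$ and have total variation at most $\Lambda$ in $u$.
\end{itemize}
These assumptions concern the network only. They allow ReLU kinks in $u$, at which back-propagation uses the right derivative. We write $g_\theta^{-1}(x,\cdot)$ for the inverse of $g_\theta(x,\cdot)$.

\begin{algorithm}[ht]
\caption{DLMF training with repeated batches}\label{Algo}
\begin{algorithmic}[1]
\Require (a) the sample $\{(X_i,Y_i,Z_i)\}_{i=1}^n$; (b) the batch size $b$; (c) the number of rounds $T$ and of steps per round $K$; (d) step parameters $h,\eta>0$; (e) any $\theta\in\Theta$ and any unit vector $w$.
\For{$k=1,\dots,T$}
\State Record $\theta^{(k)}=\theta$. Draw a uniformly random set $\mathcal B\subseteq\{1,\dots,n\}$ of size $b$, and put
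\[
\ell(\theta,w)=\frac1{2b}\sum_{i\in\mathcal B}\{Y_i-g_\theta(X_i,w^\top Z_i)\}^2,\qquad \bar z=\frac1b\sum_{i\in\mathcal B}\|Z_i\|^2 .
\]
\State Repeat $K$ times: $(\theta,w)\gets\big(\Pi(\theta-h\eta\nabla_\theta\ell),\ w-(hb/\bar z)\nabla_w\ell\big)$.
\State Rescale $w$ to unit length (take any unit vector if $w=0$).
\EndFor
\State \textbf{Return} $\widehat g=g_{\theta^{(k)}}$, with $k$ uniform on $\{1,\dots,T\}$. Generate responses as $\widehat g(x,w^\top Z)$ with new $Z$.
\end{algorithmic}
\end{algorithm}

The training procedure is Algorithm~\ref{Algo}. The members of a batch interact through the Gram matrix $G=(Z_i^\top Z_j/\bar z)_{i,j\in\mathcal B}$. It equals the identity when $b=1$, and is close to the identity for normal reference variables with $p\gg b$. Our condition on the tuning is:
\begin{itemize}
\item[A5] Either $b=1$ and $\kappa:=0$, or $Z\sim N(0,I_p)$ and $\kappa:=5\{\sqrt b+\sqrt{2\log(2/\eta^2)}\}/\sqrt p$. Moreover, $h\le m^{-2}$ and $\kappa+\eta\le1/(2\Lambda^4)$.
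\end{itemize}
Put
\begin{equation}\label{Eq:eps}
\epsilon_0=\sqrt h+\eta+\kappa+e^{-hK/(2m^2)},\qquad
\eopt=\Lambda^{16}(1+\E Y^2)\Big(\epsilon_0+\frac1{\eta T}\Big).
\end{equation}
For $b=1$, the tuning parameters can make $\eopt$ as small as we like, whatever $n$ and $p$ are. The letter $C$ denotes an absolute constant unless we say otherwise.

\subsection{Preliminary analysis of one round}
Define the vector-valued function
\[
\Psi_\theta(x,u)=\int_0^u\frac{\nabla g_\theta(x,s)}{g'_\theta(x,s)}\,ds .
\]
To see where it comes from, hold $\theta$ fixed and let time be continuous. For one observation with residual $r_t=y-g_\theta(x,u_t)$, the unit $u_t=w_t^\top z$ follows $\dot u_t=g_\theta'(x,u_t)r_t$ and converges to $g_\theta^{-1}(x,y)$. Meanwhile the descent directions for $\theta$ add up to
\[
\int_0^\infty r_t\nabla g_\theta(x,u_t)\,dt
=\int_0^\infty\frac{\nabla g_\theta(x,u_t)}{g'_\theta(x,u_t)}\,\dot u_t\,dt
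=\Psi_\theta\big(x,g_\theta^{-1}(x,y)\big)-\Psi_\theta(x,u_0).
\]
The next theorem shows that this identity holds approximately for the algorithm itself.

\begin{Theorem}\label{Thm:round}
Assume A3--A5. Consider a round with $\|G-I\|\le\kappa$ and iterates $(\theta_t,w_t)$, started at $(\theta_0,w_0)=(\theta,w)$. Let $R^2=2\ell(\theta,w)$ and
\begin{equation}\label{Eq:A}
A=\frac1b\sum_{i\in\mathcal B}\Big\{\Psi_\theta\big(X_i,g_\theta^{-1}(X_i,Y_i)\big)-\Psi_\theta(X_i,w^\top Z_i)\Big\}.
\end{equation}
Then
\[
\Big\|-h\sum_{t=0}^{K-1}\nabla_\theta\ell(\theta_t,w_t)-A\Big\|\le C\Lambda^{11}\epsilon_0(1+R^2).
\]
\end{Theorem}

No term of (\ref{Eq:A}) contains both $Y_i$ and $Z_i$. For fixed $(\theta,w)$, the mean of $A$ is therefore unchanged if we replace $w^\top Z_i$ by the latent variable $V_i$. After this replacement, every single observation pushes $\theta$ toward any parameter that fits it well. This is the content of the following lemma, in which $x$ is suppressed.

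\begin{Lemma}\label{Lem:coercive}
Let $g$ be continuous with right derivative in $[1/m,m]$, let $\bar g$ be nondecreasing, and let $f$ be measurable with $|f-(\bar g-g)|\le\delta$ on $\R$. Then, for all $y,v\in\R$,
\[
\int_v^{g^{-1}(y)}\frac{f(s)}{g'(s)}\,ds\ \ge\ \frac{\{y-g(v)\}^2}{4m^2}-m^2\{|y-\bar g(v)|+\delta\}^2 .
\]
\end{Lemma}

\begin{Remark}[Relation to quantile regression]
For fixed $(\theta,w)$, Fubini's theorem gives
\[
\E A=\E\int\big\{\Gamma(u)-F_{Y|X}(g_\theta(X,u))\big\}\,\nabla g_\theta(X,u)\,\frac{du}{g'_\theta(X,u)} .
\]
This is a weighted sum of descent directions for the check loss of \citet{koenker1978} at all levels $\Gamma(u)$. So repeated steps on the squared loss carry out quantile regression. The weight $1/g'_\theta$ depends on $\theta$, and $\E A$ need not be a gradient.
\end{Remark}

\begin{Remark}[A toy example]\label{Rem:toy}
The length of a round matters. Take no covariates, $g_\theta(u)=\theta u$ with $\theta>0$, $\E Y=0$ and $\operatorname{Var}(Y)=\sigma^2$. Stop the continuous dynamics at time $t$, which corresponds to $hK$. With $q=e^{-\theta^2t}$ we have $u_t=qu_0+(1-q)Y/\theta$. The accumulated direction is $(u_t^2-u_0^2)/(2\theta)$, with mean
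\[
\frac{1-q^2}{2\theta^3}\big\{\sigma^2\tanh(\theta^2t/2)-\theta^2\big\}.
\]
If $t\le2/\sigma^2$, this is negative for all $\theta>0$, so the mean dynamics collapse. If $t>2/\sigma^2$, it has one positive zero. This zero is attracting and increases to the correct value $\sigma$ as $t\to\infty$.
\end{Remark}

\subsection{Error bounds for the trained network}
Our main result concerns networks in which $w$ and the output layer are trained, while the layers between them are fixed.
\begin{itemize}
\item[A6] $g_\theta(x,u)=u+\sum_l\theta_l\varphi_l(x,u)$. For each $u$, the $\R^2$-valued functions $x\mapsto(\varphi_l(x,u),\varphi_l'(x,u))$ on $\mathcal X$ span a space of dimension at most $N$.
\end{itemize}
The number $N$ measures the resolution in $x$, and it can be far below the number of parameters. The loss is in general still nonconvex in $(\theta,w)$.

\begin{Theorem}\label{Thm:main}
Assume A1--A6 and $p\le n$. For every initialization, the output of Algorithm~\ref{Algo} satisfies
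\begin{equation}\label{Eq:oracle}
\E\,\cE(\widehat g)\le C\Big\{m^4\inf_{\theta\in\Theta}\cE(g_\theta)+m^6\,\frac{(N+p)\log^2n}{n}+\eopt\Big\}.
\end{equation}
If the $Z_i$ of the batch are simulated afresh at the start of each round, then (\ref{Eq:oracle}) holds with $N$ in place of $N+p$, and $p\le n$ is not needed.
\end{Theorem}

The theorem requires no density, smoothness or model for $F$. Since $\cE(g_\theta)$ is convex in $\theta$ under A6, it also holds for the average of $\theta^{(1)},\dots,\theta^{(T)}$. The second statement covers full-batch training, $b=n$, when $p$ is large.

If each observation is used in only one round, A6 can be dropped and $\theta$ may include hidden weights. The price is the linearization error
\[
\delta=\sup_{\theta,\bar\theta\in\Theta}\ \sup_{x,u}\big|g_{\bar\theta}(x,u)-g_\theta(x,u)-(\bar\theta-\theta)^\top\nabla g_\theta(x,u)\big| .
\]

\begin{Theorem}\label{Thm:onepass}
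Assume A1--A5, and run Algorithm~\ref{Algo} on $T=\lfloor n/b\rfloor$ disjoint batches fixed in advance. Then
\[
\E\,\cE(\widehat g)\le8m^4\Big\{\inf_{\theta\in\Theta}\cE(g_\theta)+\delta^2\Big\}+C\eopt .
\]
\end{Theorem}

Take $b=1$, $\eta=n^{-1/2}$, $h=1/n$ and $K=\lceil m^2n\log n\rceil$. For fixed $\Lambda$ we get $\eopt=O(n^{-1/2})$, whatever the dimensions of $X$ and $\theta$ are. The error $\delta$ is zero under A6. It is small for wide smooth networks in the neural tangent scaling \citep{liu2020}, although $\Theta$ must then be chosen to enforce A3.

\subsection{Asymptotic analysis for a ReLU network}\label{Subsec:relu}
We now give a feedforward ReLU network for which clipping alone enforces A3. Fix $\beta>0$, $0<d_*\le d$ and $M\ge1$, and consider the conditions:
\begin{itemize}
\item[B1] $\mathcal X\subseteq[0,1]^d$, and for every integer $Q\ge 1$ the set $\mathcal X$ meets at most $MQ^{d_*}$ cubes of the regular grid of mesh $1/Q$.
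\item[B2] $H_0$ extends to $[0,1]^d\times\R$ so that the function $H_0(\cdot,0)$ and all the quotients $\{H_0(\cdot,v)-H_0(\cdot,u)\}/(v-u)$, $u<v$, have $\beta$-H\"older norm at most $M$. The quotients are at least $1/M$.
\end{itemize}
Every subset of the cube satisfies B1 with $d_*=d$. Condition B2 lets the location, scale and shape of $F_{Y|x}$ all vary with $x$.

Let $Q=\lceil n^{1/(2\beta+d_*)}\rceil$. Let $B_1,\dots,B_L$ be the tensor-product B-splines of mesh $1/Q$ in Theorem~\ref{Thm:spline}, and let $\widetilde B_l$ be their ReLU approximations with error at most $1/(nL^2)$. Put
\[
S_0=0,\qquad S_l=\min\{1,\widetilde B_1+\dots+\widetilde B_l\},\qquad\pi_l=S_l-S_{l-1}.
\]
For $J=\lceil\sqrt n\rceil$ and integers $-J\lceil\log n\rceil\le j<J\lceil\log n\rceil$, define
\[
\varphi_{jl}(x,u)=\Big(u-\frac{j+S_{l-1}(x)}J\Big)_+-\Big(u-\frac{j+S_l(x)}J\Big)_+-\one\{j<0\}\frac{\pi_l(x)}J .
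\]
The network and its clipping ranges are
\begin{equation}\label{Eq:net}
g_\theta(x,u)=u+\sum_l\theta_l\pi_l(x)+\sum_{j,l}\theta_{jl}\varphi_{jl}(x,u),\qquad
|\theta_l|\le m,\quad\frac1m\le1+\theta_{jl}\le m .
\end{equation}
Let $\Lambda$ be $2m$ times the number of coordinates of $\theta$, and take
\begin{equation}\label{Eq:tuning}
b=1,\qquad\eta=\frac1{n\Lambda^{16}},\qquad h=\eta^2,\qquad K=\lceil2m^2\eta^{-2}\log(1/\eta)\rceil,\qquad T=\lceil\eta^{-2}\rceil .
\end{equation}
For fixed $m$, $\beta$ and $d$, the size of the network and the number of steps are polynomial in $n$.

\begin{Theorem}\label{Thm:rate}
Assume A1--A2, B1--B2 and $p\le n^{d_*/(2\beta+d_*)}$. Run Algorithm~\ref{Algo} on the network (\ref{Eq:net}) with $m=2M$ and the tuning (\ref{Eq:tuning}). Then
\[
\E\,\cE(\widehat g)\le C\,n^{-2\beta/(2\beta+d_*)}\log^2n,
\]
where $C$ depends only on $\beta$, $d$ and $M$. For normal reference variables and $d_*=d$, every estimator of the conditional law has worst-case risk (\ref{Eq:risk}) of order at least $n^{-2\beta/(2\beta+d)}$ over this class.
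\end{Theorem}

Smoothness is needed only for the rate. After a small jitter of the responses, the slope bounds are not needed either.

\begin{Theorem}\label{Thm:universal}
Assume A1--A2, with $\mathcal X=[0,1]^d$ and $p$ fixed. Use (\ref{Eq:net}) and (\ref{Eq:tuning}) with $\beta=1$ and $d_*=d$.
\begin{itemize}
\item[(i)] If $|H_0(x,0)|\le m$ and the difference quotients of $H_0(x,\cdot)$ lie in $[1/m,m]$ for all $x$, then $\E\,\cE(\widehat g)\to0$.
\item[(ii)] Let the reference variables be normal. For all $M,\varsigma>0$ there is an $m$ with the following property. If independent $N(0,\varsigma^2)$ errors are added to the responses before training, then $\limsup_n\E\,\cE(\widehat g)\le\varsigma^2$ for every $F$ with $|Y|\le M$. Here $\cE$ refers to the original conditional law.
\end{itemize}
\end{Theorem}

\section{Prediction interval}\label{Sec:PI}
By Jensen's inequality, the point prediction $\int\widehat g(x,v)\gamma(v)\,dv$ is within $\cE(\widehat g)^{1/2}$ of $\mu$ in $L_2(P_X)$. Since $\widehat g$ is increasing, its quantiles need no simulation. For $0<\tau<\alpha<1$, a PI of nominal level $1-\alpha$ is
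\[
\widehat{\mathcal I}_\tau(x)=\big[\widehat g(x,\Gamma^{-1}(\tau)),\ \widehat g(x,\Gamma^{-1}(\tau+1-\alpha))\big].
\]
The choice $\tau=\alpha/2$ gives equal tails. We consider the strongest of the three notions of coverage in \citet{wu2024}, which conditions on both the test point and the training:
\[
CV_\tau(x)=\PP\big(Y_f\in\widehat{\mathcal I}_\tau(x)\,\big|\,X_f=x,\ \widehat g\big).
\]

\begin{Theorem}\label{Thm:PI}
Suppose that each $F_{Y|x}$ has a density bounded by $M$, as it does under B2. Then
\begin{align*}
\int\sup_{0<\tau<\alpha}|CV_\tau(x)-(1-\alpha)|^3\,dP_X(x)&\le24M^2\,\cE(\widehat g),\\
\frac1\alpha\int_0^\alpha\!\!\int|CV_\tau(x)-(1-\alpha)|^2\,dP_X(x)\,d\tau&\le\frac{4M^2}\alpha\,\cE(\widehat g).
\end{align*}
\end{Theorem}

In the setting of Theorem~\ref{Thm:rate}, the conditional coverage of the equal-tailed interval thus tends to $1-\alpha$ in probability, in contrast with Proposition~\ref{Prop:collapse}. If $\tau$ is drawn uniformly from $(0,\alpha)$, the root mean squared error of the conditional coverage is $O(n^{-\beta/(2\beta+d_*)}\log n)$.

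\section{Conclusion}\label{Sec:Conclu}
The squared loss with simulated reference variables is enough to learn a conditional distribution at nearly the optimal rate. Its minimizer collapses to the conditional mean. But gradient descent that memorizes each batch before moving to the next makes, on average, the update that it would make if the latent variables were observed.

The results have limits. They do not justify the unmodified algorithm of \citet{wu2024}, and they do not address the pertinence of its bootstrap intervals. The minimax rate is proved with fixed hidden layers. The powers of $\Lambda$ in (\ref{Eq:eps}) are crude, so (\ref{Eq:tuning}) shows that polynomial time suffices and is not a practical recommendation. Convergence for networks that are not monotone, and for vector responses, remains open.

\begin{appendices}

\section{\textsc{Complementary results}}\label{App:A}

\begin{Theorem}[\citealp{davidson2001}, Theorem II.13]\label{Thm:DS}
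Let $k\le l$ and $x>0$. With probability at least $1-2e^{-x^2/2}$, all singular values of a $k\times l$ standard normal matrix are within $\sqrt k+x$ of $\sqrt l$.
\end{Theorem}

\begin{Theorem}[\citealp{schumaker2007}, Chapter 12; \citealp{suzuki2019}, Lemma 1]\label{Thm:spline}
Let $B_1,\dots,B_L$ be the cardinal tensor-product B-splines of degree $\lceil\beta\rceil$ and mesh $1/Q$, restricted to $[0,1]^d$. They are nonnegative and sum to one, and each grid cube meets at most $C$ of their supports. There are linear functionals $\lambda_l$ such that
\[
\lambda_l(1)=1,\qquad|\lambda_l(q)|\le C\sup_{\operatorname{supp}B_l}|q|,\qquad
\Big\|q-\sum_l\lambda_l(q)B_l\Big\|_\infty\le C\|q\|_{C^\beta}Q^{-\beta}.
\]
For $0<\epsilon\le1/2$, there is a ReLU network $\widetilde B_l\ge0$ of size polylogarithmic in $1/\epsilon$ that vanishes outside the support of $B_l$ and satisfies $\|\widetilde B_l-B_l\|_\infty\le\epsilon$. The constants depend only on $\beta$ and $d$.
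\end{Theorem}

We also use the usual maximal inequality, which follows from Jensen's inequality. If $\lambda>0$ and $\E e^{\lambda U_j}\le e^c$ for $j=1,\dots,k$, then
\begin{equation}\label{Eq:max}
\E\max_jU_j\le(c+\log k)/\lambda .
\end{equation}

\section{\textsc{Proofs}}\label{App:B}

\begin{proof}[\textbf{Proof of Proposition \ref{Prop:collapse}}]
The uniform law of large numbers for bounded classes of pseudo-dimension $o(n)$ \citep[Chapter 9]{gyorfi2002} gives $\E\sup_{H\in\mathcal F_n}|\mathcal R_n(H)-\E\mathcal R_n(H)|\to0$. Put $D(x)^2=\E_Z\{\widehat H(x,Z)-\mu(x)\}^2$. By (\ref{Eq:pyth}), $\E D(X_f)^2\to0$. By Chebyshev's inequality, both quantiles lie within $2D(x)/\sqrt\alpha$ of $\mu(x)$. For every $\epsilon>0$, the coverage is therefore at most
\[
\PP(|Y-\mu(X)|\le\epsilon)+\frac{4\,\E D(X_f)^2}{\alpha\epsilon^2}.
\]
Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:round}}]
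For $v\in\R^b$ write $\|v\|_b^2=b^{-1}\sum_iv_i^2$. Products of such vectors are coordinatewise, and sums over $t$ run from $0$ to $K-1$. Put
\[
u_{t,i}=w_t^\top Z_i,\quad r_{t,i}=Y_i-g_{\theta_t}(X_i,u_{t,i}),\quad s_{t,i}=g'_{\theta_t}(X_i,u_{t,i}),\quad d_t=-h\eta\nabla_\theta\ell(\theta_t,w_t).
\]
Then $R=\|r_0\|_b$ and $\|\theta_{t+1}-\theta_t\|\le\|d_t\|\le h\eta\Lambda\|r_t\|_b$. The update of $w$ gives
\[
\Delta_t:=u_{t+1}-u_t=hs_tr_t+c_t,\qquad c_t=h(G-I)(s_tr_t),\qquad\|c_t\|_b\le hm\kappa\|r_t\|_b .
\]

\emph{Step 1: the residuals decay.} Change first $u$ and then $\theta$. By A3, there are $\tilde s_{t,i}\in[1/m,m]$ with $g_{\theta_t}(X_i,u_{t+1,i})-g_{\theta_t}(X_i,u_{t,i})=\tilde s_{t,i}\Delta_{t,i}$. The change of $\theta$ moves each output by at most $\Lambda\|d_t\|$. Hence
\begin{equation}\label{Eq:res}
r_{t+1}=(1-h\tilde s_ts_t)r_t+\rho_t,\qquad
\|\rho_t\|_b\le m\|c_t\|_b+\Lambda\|d_t\|\le h\Lambda^2(\kappa+\eta)\|r_t\|_b .
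\end{equation}
By A5, the entries of $1-h\tilde s_ts_t$ lie in $[0,1-h/m^2]$ and $\|\rho_t\|_b\le h\|r_t\|_b/(2m^2)$. So $\|r_t\|_b\le\{1-h/(2m^2)\}^tR$ and $h\sum_t\|r_t\|_b\le2\Lambda^2R$. Also $\|\Delta_t\|_b\le2h\Lambda\|r_t\|_b$. It follows that
\begin{equation}\label{Eq:sums}
\begin{gathered}
\sum_t\|d_t\|\le2\Lambda^3\eta R,\qquad\sum_t\|c_t\|_b\le2\Lambda^3\kappa R,\qquad\sum_t\|\rho_t\|_b\le2\Lambda^4(\kappa+\eta)R,\\
\sum_t\|\Delta_t\|_b\le4\Lambda^3R,\qquad\sum_t\|\Delta_t\|_b^2\le8h\Lambda^4R^2 .
\end{gathered}
\end{equation}

\emph{Step 2: the paths are nearly monotone.} Let $E_i$ be the total length of the downward steps of $(u_{t,i})_t$ if $r_{0,i}\ge0$, and of the upward steps otherwise. Suppose $r_{0,i}\ge0$; the other case is symmetric. By (\ref{Eq:res}), the negative parts satisfy $r_{0,i}^-=0$ and $r^-_{t+1,i}\le(1-h/m^2)r^-_{t,i}+|\rho_{t,i}|$. Thus $h\sum_tr^-_{t,i}\le m^2\sum_t|\rho_{t,i}|$, and $E_i\le m^3\sum_t|\rho_{t,i}|+\sum_t|c_{t,i}|$. Let $\bar\Delta_i=\max_t|\Delta_{t,i}|$, which is at most $(\sum_t\Delta_{t,i}^2)^{1/2}$. By (\ref{Eq:sums}),
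\begin{equation}\label{Eq:back}
\frac1b\sum_iE_i\le4\Lambda^7(\kappa+\eta)R,\qquad\frac1b\sum_i\bar\Delta_i\le3\sqrt h\,\Lambda^2R .
\end{equation}
Let $I_{t,i}$ be the closed interval between $u_{t,i}$ and $u_{t+1,i}$. For every $s\in\R$,
\begin{equation}\label{Eq:window}
\sum_{t:\,s\in I_{t,i}}|\Delta_{t,i}|\le2\bar\Delta_i+2E_i .
\end{equation}
Indeed, project the path onto $[s-\bar\Delta_i,s+\bar\Delta_i]$. The steps counted on the left are unchanged, and no step is lengthened or reversed. The length of the projected path is its net forward displacement, at most $2\bar\Delta_i$, plus twice its backward length, which is at most $E_i$.

\emph{Step 3: from the sum to the integral.} Let $a_\theta=\nabla g_\theta/g'_\theta$. By A3--A4, $\|a_\theta\|\le\Lambda^2$. Its Lipschitz constant in $\theta$ and its total variation in $u$ are at most $m\Lambda+m^2\Lambda^2\le2\Lambda^4$. We have the exact identity
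\[
-h\sum_t\nabla_\theta\ell(\theta_t,w_t)=\frac1b\sum_i\sum_ta_{\theta_t}(X_i,u_{t,i})(\Delta_{t,i}-c_{t,i}).
\]
We turn the right side into $A$ by four changes.

(a) Drop $c_{t,i}$. By (\ref{Eq:sums}), this costs at most $2\Lambda^5\kappa R$.

(b) Replace $a_{\theta_t}$ by $a_\theta$. This costs at most $2\Lambda^4\cdot2\Lambda^3\eta R\cdot4\Lambda^3R=16\Lambda^{10}\eta R^2$.

(c) Replace $a_\theta(X_i,u_{t,i})\Delta_{t,i}$ by $\Psi_\theta(X_i,u_{t+1,i})-\Psi_\theta(X_i,u_{t,i})$. Let $\nu_i$ be the Stieltjes measure of the nondecreasing function that assigns to $u$ the variation of $a_\theta(X_i,\cdot)$ on $(-\infty,u]$. It has mass at most $2\Lambda^4$, and $\nu_i(I_{t,i})$ bounds the oscillation of $a_\theta(X_i,\cdot)$ on $I_{t,i}$. By (\ref{Eq:window}), the cost for observation $i$ is at most
\[
\sum_t|\Delta_{t,i}|\,\nu_i(I_{t,i})=\int\sum_{t:\,s\in I_{t,i}}|\Delta_{t,i}|\,\nu_i(ds)\le4\Lambda^4(\bar\Delta_i+E_i).
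\]
By (\ref{Eq:back}), the average cost is at most $16\Lambda^{11}(\sqrt h+\kappa+\eta)R$.

(d) The sum over $t$ now telescopes. Replace its end point $u_{K,i}$ by $g_\theta^{-1}(X_i,Y_i)$. These points differ by at most $m(|r_{K,i}|+\Lambda\|\theta_K-\theta\|)$, so the cost is at most $\Lambda^3(e^{-hK/(2m^2)}+2\Lambda^4\eta)R$.

The four costs add up to at most $C\Lambda^{11}\epsilon_0(1+R^2)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{Lem:coercive}}]
Put $r=y-g(v)$ and $e=|y-\bar g(v)|+\delta$. Suppose $r\ge0$; the other case is symmetric. For $s\ge v$, monotonicity gives $f(s)\ge\bar g(v)-g(s)-\delta\ge y-g(s)-e$. Substitute $\rho=y-g(s)$. The integral is at least
\[
\int_0^r\frac{\rho-e}{g'(g^{-1}(y-\rho))^2}\,d\rho\ \ge\ \frac{(r-e)_+^2}{2m^2}-\frac{m^2e^2}2 .
\]
Now use $(r-e)_+^2\ge r^2/2-e^2$ and $m\ge1$.
\end{proof}

The next lemma is the optimization part of Theorems~\ref{Thm:main} and~\ref{Thm:onepass}. Let $A_k$ and $R_k$ be the values of $A$ and $R$ in round $k$.

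\begin{Lemma}\label{Lem:regret}
In the setting of either theorem, for every $\bar\theta\in\Theta$,
\[
\frac1T\sum_{k=1}^T\E\langle A_k,\bar\theta-\theta^{(k)}\rangle\le C\eopt/\Lambda^2 .
\]
\end{Lemma}

\begin{proof}
Call a round bad if $\|G-I\|>\kappa$. This never happens if $b=1$. Otherwise put $a=\kappa/5\le1/10$. The $Z_i$ of a batch are unconditionally i.i.d.\ normal. By Theorem~\ref{Thm:DS}, with probability at least $1-\eta^2$ the eigenvalues of $(Z_i^\top Z_j/p)_{i,j\in\mathcal B}$ lie in $[(1-a)^2,(1+a)^2]$. Their mean is $\bar z/p$, so in that case $\|G-I\|\le4a/(1-a)^2\le\kappa$. Each round is thus bad with probability at most $\eta^2$.

Next, $|Y_i-g_\theta(X_i,w^\top Z_i)|\le|Y_i|+m+m|w^\top Z_i|$. At the start of a round, the mean of $b^{-1}\sum_{i\in\mathcal B}(w^\top Z_i)^2$ equals one if these $Z_i$ have not been used before. If the sample is reused, the mean is at most $\E\|n^{-1}\sum_{i\le n}Z_iZ_i^\top\|$, because $\mathcal B$ is independent of the sample and of the past. This is at most $C$, by boundedness or by Theorem~\ref{Thm:DS} with $p\le n$. Hence
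\begin{equation}\label{Eq:R}
1+\E R_k^2\le C\Lambda^2(1+\E Y^2).
\end{equation}

Within a round, $\|\theta_{t+1}-\bar\theta\|\le\|\theta_t+d_t-\bar\theta\|$ and $\|\theta_t-\theta_0\|\le\sum_{s<t}\|d_s\|$. Expanding the squares and summing gives
\[
\|\theta_K-\bar\theta\|^2\le\|\theta_0-\bar\theta\|^2-2\Big\langle\sum_td_t,\bar\theta-\theta_0\Big\rangle+\Big(\sum_t\|d_t\|\Big)^2 .
\]
If the round is not bad, Theorem~\ref{Thm:round} and (\ref{Eq:sums}) now give
\[
\langle A_k,\bar\theta-\theta^{(k)}\rangle\le\frac{\|\theta^{(k)}-\bar\theta\|^2-\|\theta^{(k+1)}-\bar\theta\|^2}{2\eta}+C\Lambda^{12}\epsilon_0(1+R_k^2).
\]
We always have $\|A_k\|\le\Lambda^3R_k$. So the same inequality holds in a bad round if $\Lambda^4R_k+\Lambda^2/(2\eta)$ is added on the right. In expectation this adds at most $\eta\Lambda^4(\E R_k^2)^{1/2}+\eta\Lambda^2$. Take expectations, use (\ref{Eq:R}), and average over $k$. The first term telescopes to at most $\Lambda^2/(2\eta T)$.
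\end{proof}

From now on, let $\bar\theta$ minimize $\cE(g_\theta)$ over $\Theta$, and write $\bar g=g_{\bar\theta}$ and
\[
f_\theta=(\bar\theta-\theta)^\top\nabla g_\theta,\qquad
\psi_\theta(x,u)=\langle\Psi_\theta(x,u),\bar\theta-\theta\rangle=\int_0^u\frac{f_\theta(x,s)}{g_\theta'(x,s)}\,ds .
\]

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:onepass}}]
Condition on the first $k-1$ rounds and put $\theta=\theta^{(k)}$. The new batch is independent of the past, so $(X_i,w^\top Z_i)$ has the same law as $(X_i,V_i)$. The conditional mean of $\langle A_k,\bar\theta-\theta\rangle$ is therefore
\[
\E\big\{\psi_\theta(X,g_\theta^{-1}(X,Y))-\psi_\theta(X,V)\big\}\ \ge\ \frac{\cE(g_\theta)}{4m^2}-2m^2\{\cE(\bar g)+\delta^2\},
\]
by Lemma~\ref{Lem:coercive} with $v=V$ and $y=Y=H_0(X,V)$. Average over $k$ and apply Lemma~\ref{Lem:regret}.
\end{proof}

When the sample is reused, the exchange of $w^\top Z_i$ for $V_i$ must be controlled uniformly in $\theta$ and $w$. Let $\PP_n$ denote the average over the $n$ observations.

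\begin{Lemma}\label{Lem:uniform}
Assume A1--A4 and A6, and put
\[
\mathcal M_n(\theta,w)=\PP_n\Big\{\frac{f_\theta(X,V)^2}{8m^2}+\psi_\theta(X,V)-\psi_\theta(X,w^\top Z)\Big\}.
\]
Then
\[
\E\sup_{\theta\in\Theta,\,\|w\|=1}\Big\{\frac{\|f_\theta\|^2}{16m^2}-\mathcal M_n(\theta,w)\Big\}\le Cm^4\frac{(N+p)\log^2n}n .
\]
If $\psi_\theta(X,w^\top Z)$ is replaced by $\int\psi_\theta(X,s)\gamma(s)\,ds$, the bound holds with $N$ in place of $N+p$.
\end{Lemma}

\begin{proof}
We drop the subscript $\theta$. Under A6, $f=\bar g-g$. So $|f'|\le m$ and $|f(x,s)|\le D_s:=m(2+|s|)$. Both the normal and the uniform law satisfy
\begin{equation}\label{Eq:gamma}
\Gamma(s)\{1-\Gamma(s)\}\le2\gamma(s),\qquad(2+|s|)^2\gamma(s)\le8,\qquad\gamma(s)+\Gamma(-|s|)\le3e^{-s^2/2}.
\end{equation}

\emph{Step 1: a net for $w$.} Take a $1/n$-net $\mathcal W$ of the unit sphere with at most $(1+2n)^p$ points. Moving $w$ to the net changes $\psi(X,w^\top Z)$ by at most $m^2(2+\|Z\|)\|Z\|/n$, whose mean is at most $3m^2p/n$. We may thus restrict to $w\in\mathcal W$.

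\emph{Step 2: decomposition by levels.} Let $\xi_s(v)=\one\{v>s\}-1+\Gamma(s)$. For a locally Lipschitz function $q$ whose derivative has polynomial growth, Fubini's theorem gives $q(v)-\int q\gamma=\int q'(s)\xi_s(v)\,ds$. Apply this to $f(X,\cdot)^2$ and to $\psi(X,\cdot)$. We get $\mathcal M_n=\int\PP_n\zeta_s\,ds$, where $\omega_s=\gamma(s)/(8m^2)$ and
\[
\zeta_s=\omega_sf(X,s)^2+f(X,s)\chi_s,\qquad
\chi_s=\Big\{\frac1{g'(X,s)}+\frac{f'(X,s)}{4m^2}\Big\}\xi_s(V)-\frac{\xi_s(w^\top Z)}{g'(X,s)} .
\]
The variables $X,V,Z$ are independent, so $\E(\chi_s|X)=0$. Hence $e_s:=\E\zeta_s=\omega_s\E f(X,s)^2$, and
\begin{equation}\label{Eq:slices}
\frac{\|f\|^2}{16m^2}-\mathcal M_n=\int\Big(\frac{e_s}2-\PP_n\zeta_s\Big)ds .
\end{equation}

\emph{Step 3: one level.} We have $|\chi_s|\le2m|\xi_s(V)|+m|\xi_s(w^\top Z)|\le3m$. By (\ref{Eq:gamma}), $\omega_sD_s^2\le1$ and $\E(\chi_s^2|X)\le10m^2\gamma(s)=80m^4\omega_s$. Therefore
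\[
|\zeta_s|\le4m^2(2+|s|),\qquad\E\zeta_s^2\le81m^4e_s .
\]
Let $\lambda=1/\{81m^4(2+|s|)\}$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\E\exp(-\lambda\zeta_s)\le\exp(-\lambda e_s/2)$. So $\E\exp\{n\lambda(e_s/2-\PP_n\zeta_s)\}\le1$.

Because $g'=\bar g'-f'$, the variable $\zeta_s$ depends on $\theta$ only through the pair $(f(\cdot,s),f'(\cdot,s))$. By A6, these pairs lie in the unit ball of a space of dimension at most $N$, with norm $\max\{\|f(\cdot,s)\|_\infty/D_s,\|f'(\cdot,s)\|_\infty/m\}$. Choose among them a $1/n$-net with at most $(1+2n)^N$ members. Moving to the net changes $\zeta_s$ and $e_s$ by at most $Cm^4(2+|s|)/n$. By (\ref{Eq:max}),
\[
\E\sup_{\theta\in\Theta,\,w\in\mathcal W}\Big(\frac{e_s}2-\PP_n\zeta_s\Big)\le Cm^4(2+|s|)\frac{(N+p)\log n}n .
\]
The levels $|s|\le s_n:=2\sqrt{\log n}$ in (\ref{Eq:slices}) thus contribute at most $Cm^4(N+p)\log^2n/n$.

\emph{Step 4: the remaining levels.} We use $e_s/2-\PP_n\zeta_s\le\omega_sD_s^2+D_s\PP_n|\chi_s|$ and $|\xi_s(v)|\le\one\{|v|\ge|s|\}+\Gamma(-|s|)$. Let $q(v)=v^2\one\{|v|>s_n\}$. By (\ref{Eq:gamma}) and $s_n\ge1$, for every $\theta$,
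\[
\int_{|s|>s_n}\Big(\frac{e_s}2-\PP_n\zeta_s\Big)ds\le Cm^2\Big\{\frac1n+\PP_nq(V)+\PP_nq(w^\top Z)\Big\}.
\]
Also by (\ref{Eq:gamma}), $\E\exp\{q(V)/8\}\le1+C/n$. Hence $\E q(V)\le C/n$, and $\E\exp\{n\PP_nq(w^\top Z)/8\}\le e^C$ for each $w$. By (\ref{Eq:max}), $\E\max_{w\in\mathcal W}\PP_nq(w^\top Z)\le Cp\log n/n$. This proves the first claim.

For the second claim, the term $\xi_s(w^\top Z)$ is absent, and no net for $w$ is needed.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:main}}]
Condition on all the $(X_i,V_i,Z_i)$ and on the first $k-1$ rounds, and put $\theta=\theta^{(k)}$. The conditional mean of $\langle A_k,\bar\theta-\theta\rangle$ is
\begin{equation}\label{Eq:drift}
\PP_n\big\{\psi_\theta(X,g_\theta^{-1}(X,Y))-\psi_\theta(X,V)\big\}+\PP_n\big\{\psi_\theta(X,V)-\psi_\theta(X,w^\top Z)\big\}.
\end{equation}
Let $e=Y-\bar g(X,V)$, so that $\E e^2=\cE(\bar g)$ and $Y-g_\theta(X,V)=f_\theta(X,V)+e$. Apply Lemma~\ref{Lem:coercive} with $\delta=0$ to each term of the first average, and use $(f+e)^2\ge f^2/2-e^2$. This shows that (\ref{Eq:drift}) is at least $\mathcal M_n(\theta,w)-2m^2\PP_ne^2$. By Lemma~\ref{Lem:uniform},
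\[
\frac{\E\|f_{\theta^{(k)}}\|^2}{16m^2}\le\E\langle A_k,\bar\theta-\theta^{(k)}\rangle+2m^2\cE(\bar g)+Cm^4\frac{(N+p)\log^2n}n .
\]
Average over $k$, apply Lemma~\ref{Lem:regret}, and use $\cE(g_\theta)\le2\|f_\theta\|^2+2\cE(\bar g)$. This proves (\ref{Eq:oracle}).

If the $Z_i$ are redrawn, we do not condition on the new ones. Then $\psi_\theta(X,w^\top Z)$ in (\ref{Eq:drift}) becomes $\int\psi_\theta(X,s)\gamma(s)\,ds$, and we use the second part of Lemma~\ref{Lem:uniform}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:rate}}]
Here $C$ may depend on $\beta$, $d$ and $M$. Since $\cE(g_\theta)\le C$ on $\Theta$, we may take $n$ large.

\emph{The assumptions.} We have $\varphi_{jl}(x,0)=0$, $\pi_l\ge0$ and $\sum_l\pi_l\le1$, so $|g_\theta(x,0)|\le m$. The right derivative $\varphi_{jl}'(x,\cdot)$ is the indicator of $[(j+S_{l-1}(x))/J,(j+S_l(x))/J)$, and these intervals are disjoint. So $g'_\theta$ equals $1$ or one of the $1+\theta_{jl}$, and A3 holds. Every feature is bounded by one and has variation at most one in $u$, and its derivative has variation at most two. This gives A4 with the stated $\Lambda$. The tuning (\ref{Eq:tuning}) satisfies A5 and gives $\eopt\le4(1+\E Y^2)/n$.

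If $u\notin[j/J,(j+1)/J)$, then $\varphi_{jl}(\cdot,u)$ is a multiple of $\pi_l$ and $\varphi'_{jl}(\cdot,u)=0$. For a fixed $u$, each index $l$ thus contributes at most two dimensions in A6. It contributes none if the support of $B_l$ misses $\mathcal X$. By B1, A6 holds with $N\le CQ^{d_*}$.

\emph{The approximation error.} Let $q_u=H_0(\cdot,u)-u$, so that $\|q_u\|_{C^\beta}\le C(1+|u|)$. Choose
\begin{equation}\label{Eq:coef}
\theta_l=\lambda_l(q_0),\qquad\theta_{jl}=J\lambda_l(q_{(j+1)/J}-q_{j/J}).
\end{equation}
Then $1+\theta_{jl}$ is $\lambda_l$ applied to one of the quotients in B2. By Theorem~\ref{Thm:spline}, $|\lambda_l(q)-q(x)|\le C\|q\|_{C^\beta}Q^{-\min(\beta,1)}$ on the support of $B_l$. Since $m=2M$, it follows that $\theta\in\Theta$ for large $n$.

At a knot $u=j/J$ with $|u|\le\lceil\log n\rceil$, the sum in (\ref{Eq:net}) telescopes to
\[
g_\theta(x,u)=u+\sum_l\lambda_l(q_u)\pi_l(x).
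\]
We have $|S_l-\sum_{k\le l}B_k|\le1/(nL)$, and hence $\sum_l|\pi_l-B_l|\le2/n$. By Theorem~\ref{Thm:spline}, $|g_\theta-H_0|\le C(1+|u|)(Q^{-\beta}+1/n)$ at these knots. The function $g_\theta-H_0$ is $m$-Lipschitz in $u$ and bounded by $m(2+|u|)$. With the tail bound in (\ref{Eq:gamma}), we obtain $\cE(g_\theta)\le C(Q^{-2\beta}+1/n)$. Theorem~\ref{Thm:main} now gives the upper bound.

\emph{The lower bound.} The class contains the models $Y=\mu(X)+V$, with $X$ uniform on $[0,1]^d$, $V\sim N(0,1)$ and $\|\mu\|_{C^\beta}\le M$. The distance $W_2$ between two laws is at least the distance between their means. So an estimator of the conditional law gives an estimator of $\mu$ whose squared $L_2$ error is no larger. The minimax risk for the latter problem has order $n^{-2\beta/(2\beta+d)}$ \citep{stone1982}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:universal}}]
(i) The verification of A3--A6 above did not use B2. By Theorem~\ref{Thm:main}, it suffices to show that $\inf_\theta\cE(g_\theta)\to0$.

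Let $\mathcal K$ be the set of functions on $\R$ whose value at zero lies in $[-m,m]$ and whose difference quotients lie in $[1/m,m]$. It is convex and totally bounded in $L_2(\gamma)$. Each $H_0(x,\cdot)$ belongs to $\mathcal K$, after extension with slope one in the uniform case. So $H_0$ is within any $\epsilon>0$, in the norm $\|\cdot\|$, of a finite sum $\sum_k\one_{E_k}(x)h_k(u)$, where $h_k\in\mathcal K$ and the $E_k$ partition the cube. By the regularity of $P_X$, we can replace the indicators by a continuous partition of unity at a further cost $\epsilon$. Call the result $\widetilde H$. By convexity, $\widetilde H(x,\cdot)\in\mathcal K$ for every $x$.

Apply (\ref{Eq:coef}) to $\widetilde H$, with $\lambda_l$ now the evaluation at a point of the support of $B_l$. Then $\theta\in\Theta$. By uniform continuity, $|g_\theta-\widetilde H|\le(1+|u|)\,o(1)$ at the knots. As before, this gives $\|g_\theta-\widetilde H\|\to0$. Since $\epsilon$ is arbitrary, (i) follows.

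(ii) Let $H_\varsigma$ be the transformation function of the jittered law. By (\ref{Eq:risk}), $\|H_\varsigma-H_0\|\le\varsigma$. So it suffices to check that $H_\varsigma$ satisfies the hypothesis of (i), with $m$ depending only on $M$ and $\varsigma$.

Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Fix $x$, and let all expectations be conditional on $X=x$. Let $y=H_\varsigma(x,u)$ and $U=(y-Y)/\varsigma$. Then $\Phi(u)=\E\Phi(U)$, so both $u$ and $U$ lie in $[(y-M)/\varsigma,(y+M)/\varsigma]$. In particular $|H_\varsigma(x,0)|\le M$. The slope is
\[
H_\varsigma'(x,u)=\varsigma\,\frac{\phi(u)}{\E\phi(U)} .
\]
Since $\phi\circ\Phi^{-1}$ is concave, Jensen's inequality shows that the ratio is at least one. If $|y|\le M+\varsigma$, the ratio is at most $\phi(0)/\phi(1+2M/\varsigma)$. If $y>M+\varsigma$, we use $t\Phi(-t)\le\phi(t)\le(t+1)\Phi(-t)$ for $t\ge1$. The ratio is then at most $(y+M+\varsigma)/(y-M)\le2+2M/\varsigma$. The case $y<-M-\varsigma$ is symmetric.
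\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:PI}}]
Fix $x$, and put $D(t)=F_{Y|x}(\widehat g(x,\Gamma^{-1}(t)))-t$ for $0<t<1$. Then
\[
CV_\tau(x)-(1-\alpha)=D(\tau+1-\alpha)-D(\tau).
\]
Since $t=F_{Y|x}(H_0(x,\Gamma^{-1}(t)))$ and $F_{Y|x}$ is $M$-Lipschitz,
\[
\int_0^1D(t)^2\,dt\le M^2\int\{\widehat g(x,v)-H_0(x,v)\}^2\gamma(v)\,dv .
\]
The second inequality of the theorem follows from $\int_0^\alpha\{D(\tau+1-\alpha)-D(\tau)\}^2d\tau\le4\int_0^1D^2$, after integration over $x$.

For the first, note that $D(t)+t$ is nondecreasing with values in $[0,1]$. If $D(t_0)=a>0$, then $t_0+a\le1$ and $D(t)\ge a-(t-t_0)$ on $[t_0,t_0+a)$. So $\int_0^1D^2\ge a^3/3$. Negative values are treated in the same way, to the left of $t_0$. Hence $\sup|D|^3\le3\int_0^1D^2$. The coverage error is at most $2\sup|D|$, and integration over $x$ completes the proof.
\end{proof}

\end{appendices}

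\begin{thebibliography}{99}\small
\bibitem[Bartlett et al.(2019)]{bartlett2019} Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63):1--17.
\bibitem[Berman et al.(2026)]{berman2026} Berman, J., Blickhan, T., and Peherstorfer, B. (2026). Stochastic Lifting for generating trajectories of stochastic physical systems. arXiv:2605.29194.
\bibitem[Bojanowski et al.(2018)]{bojanowski2018} Bojanowski, P., Joulin, A., Lopez-Paz, D., and Szlam, A. (2018). Optimizing the latent space of generative networks. In \emph{ICML}.
\bibitem[Chai et al.(2026)]{chai2026} Chai, J., Fan, J., and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.
\bibitem[Chen et al.(2026)]{chen2026} Chen, J., Guo, Z., and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.
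\bibitem[Choi et al.(2019)]{choi2019} Choi, D., Passos, A., Shallue, C.~J., and Dahl, G.~E. (2019). Faster neural network training with data echoing. arXiv:1907.05550.
\bibitem[Dandi et al.(2024)]{dandi2024} Dandi, Y., Troiani, E., Arnaboldi, L., Pesce, L., Zdeborov\'a, L., and Krzakala, F. (2024). The benefits of reusing batches for gradient descent in two-layer networks: Breaking the curse of information and leap exponents. In \emph{ICML}.
\bibitem[Davidson and Szarek(2001)]{davidson2001} Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1. North-Holland.
\bibitem[Gy\"orfi et al.(2002)]{gyorfi2002} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Han et al.(2017)]{han2017} Han, T., Lu, Y., Zhu, S.-C., and Wu, Y.~N. (2017). Alternating back-propagation for generator network. In \emph{AAAI}.
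\bibitem[Kakade et al.(2011)]{kakade2011} Kakade, S.~M., Kalai, A.~T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NeurIPS}.
\bibitem[Koenker and Bassett(1978)]{koenker1978} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46:33--50.
\bibitem[Lee et al.(2024)]{lee2024} Lee, J.~D., Oko, K., Suzuki, T., and Wu, D. (2024). Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. In \emph{NeurIPS}.
\bibitem[Li and Malik(2018)]{li2018} Li, K. and Malik, J. (2018). Implicit maximum likelihood estimation. arXiv:1809.09087.
\bibitem[Liu et al.(2020)]{liu2020} Liu, C., Zhu, L., and Belkin, M. (2020). On the linearity of large non-linear models: When and why the tangent kernel is constant. In \emph{NeurIPS}.
\bibitem[Liu et al.(2021)]{liu2021} Liu, S., Zhou, X., Jiao, Y., and Huang, J. (2021). Wasserstein generative learning of conditional distribution. arXiv:2112.10039.
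\bibitem[Nakkiran and Bansal(2020)]{nakkiran2020} Nakkiran, P. and Bansal, Y. (2020). Distributional generalization: A new kind of generalization. arXiv:2009.08092.
\bibitem[Nichol et al.(2018)]{nichol2018} Nichol, A., Achiam, J., and Schulman, J. (2018). On first-order meta-learning algorithms. arXiv:1803.02999.
\bibitem[Politis(2015)]{politis2015} Politis, D.~N. (2015). \emph{Model-Free Prediction and Regression}. Springer.
\bibitem[Schumaker(2007)]{schumaker2007} Schumaker, L.~L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edition. Cambridge University Press.
\bibitem[Shen et al.(2022)]{shen2022} Shen, G., Jiao, Y., Lin, Y., Horowitz, J.~L., and Huang, J. (2022). Estimation of non-crossing quantile regression process with deep ReQU neural networks. arXiv:2207.10442.
\bibitem[Shen and Meinshausen(2023)]{shen2023} Shen, X. and Meinshausen, N. (2023). Engression: Extrapolation through the lens of distributional regression. arXiv:2307.00835.
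\bibitem[Stone(1982)]{stone1982} Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053.
\bibitem[Suzuki(2019)]{suzuki2019} Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality. In \emph{ICLR}.
\bibitem[Wu and Politis(2024)]{wu2024} Wu, K. and Politis, D.~N. (2024). Deep limit model-free prediction in regression. arXiv:2408.09532.
\bibitem[Zhou et al.(2023)]{zhou2023} Zhou, X., Jiao, Y., Liu, J., and Huang, J. (2023). A deep generative approach to conditional sampling. \emph{Journal of the American Statistical Association}, 118:1837--1848.
\bibitem[Zinkevich(2003)]{zinkevich2003} Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}.
\end{thebibliography}

\end{document}
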